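# The Minimal Long-Run Variance of Ordinal-Pattern Frequencies under Finite Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the long-run covariance matrix of ordinal-pattern frequencies can be if serial dependence has finite range $q$. Fix the pattern length and a pattern distribution that is strictly positive and compatible with stationarity. As $q\to\infty$, the least trace of the matrix is of exact order $q^{-1}$ among nonlinear moving averages of order $q$. Among all stationary $q$-dependent processes, it lies between constant multiples of $q^{-3}$ and $q^{-3}(\log q)^{14}$. The lower bounds are explicit. The $q$-dependent example comes from a hidden Markov formula with a signed kernel, which we prove to define a probability measure. As applications, we bound the worst-case asymptotic power of the dependence tests based on entropy and complexity and, for two-valued pattern distributions, the least asymptotic variance of the permutation entropy.

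## 1. Introduction

Since Bandt and Pompe (2002), it has become common to analyze a data-generating process (DGP) through the frequencies $\hat{\mathbf p}$ of its ordinal patterns (OPs). These are usually condensed into the permutation entropy or the entropy–complexity pair of Rosso et al. (2007). Silbernagel and Weiß (2025) derived the joint limit law of this pair. Given the OP distribution $\mathbf p$, that law depends on the DGP only through the long-run covariance matrix $\Sigma$ of $\hat{\mathbf p}$.

The matrix $\Sigma$ is known for few DGPs, see Weiß (2022), de Sousa and Hlinka (2022), and Silbernagel and Weiß (2025, Section 3). Proposition 3.1 of the last paper is our starting point. It shows that for OPs of length two, a moving average (MA) with equal weights has $\sigma_{11}=1/12$ whatever its order $q$, just like an i.i.d. sequence. How much smaller can $\Sigma$ be for another DGP with the same OP distribution and the same range of dependence?

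A qualitative answer is known. A finitely dependent sequence with zero long-run variance is a coboundary plus a constant (Janson, 2015, building on Leonov, 1961). For counts of non-integer mean, this forces a periodic component (Aizenman et al., 2001), which finite dependence excludes. For range one, the extremal correlations of binary sequences were studied by de Valk (1988) and Gandolfi et al. (1989). We have not found a result giving the order of the least variance as the range grows.

We determine this order, up to a logarithmic factor, for each pattern length and each strictly positive OP distribution compatible with stationarity. It is $q^{-1}$ for functions of $q+1$ consecutive i.i.d. innovations, but $q^{-3}$ for general $q$-dependent processes. These two classes are known to differ (Aaronson et al., 1989; Burton et al., 1993; Holroyd and Liggett, 2016). Our result separates them by a power of $q$ in the variance of the central limit theorem.

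Section 2 fixes the notation and states the main theorem. Section 3 contains the lower bounds, and Section 4 the examples. Section 5 draws consequences for entropy and complexity, and Section 6 lists open questions. Appendix A collects tools on circuits and random partitions. The proofs of the results of the main text are in Appendix B.

## 2. OP Frequencies under Finite Dependence

By a DGP, we mean a strictly stationary real-valued process $(X_t)_{t\in\mathbb Z}$ with a continuous marginal distribution and almost surely no ties. Fix $m\ge2$ and list the OPs $\pi_1,\dots,\pi_{m!}$ lexicographically, so that $\pi_1$ is increasing and $\pi_{m!}$ is decreasing. Let $\Pi_t$ be the OP of $(X_t,\dots,X_{t+m-1})$, and let $\mathbf Z_t$ be the unit vector $\mathbf e_i$ if $\Pi_t=\pi_i$. Then $\mathbf p=\mathbb E\mathbf Z_0$ and $\hat{\mathbf p}=n^{-1}\sum_{t=1}^n\mathbf Z_t$. The uniform probability mass function (pmf) is denoted by $\mathbf u$.

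**Definition 2.1.** A sequence $(X_t)$ is *$q$-dependent* if $(X_s)_{s\le t}$ and $(X_s)_{s>t+q}$ are independent for every $t$. It is a *nonlinear MA$(q)$ process*, or $(q+1)$-block factor, if $X_t=f(\varepsilon_t,\dots,\varepsilon_{t-q})$ with $f$ measurable and $(\varepsilon_t)$ i.i.d. in some measurable space. We write $\mathcal D_q$ and $\mathcal M_q\subset\mathcal D_q$ for the corresponding classes of DGPs.

For a DGP in $\mathcal D_q$, the OP-series is $(q+m-1)$-dependent. Hence $\sqrt n(\hat{\mathbf p}-\mathbf p)\xrightarrow{d}N(\mathbf 0,\Sigma)$ (Silbernagel and Weiß, 2025, Theorem 2.5), where
$$
\Sigma=(\sigma_{ij})=\sum_{k\in\mathbb Z}\operatorname{Cov}(\mathbf Z_0,\mathbf Z_k)=\lim_{n\to\infty}n\operatorname{Cov}(\hat{\mathbf p}).
$$

The *overlap graph* has the OPs of length $m-1$ as vertices. Each OP of length $m$ is an edge from the pattern of its first $m-1$ entries to that of its last $m-1$ entries. We call a pmf on the edges *balanced* if inflow equals outflow at each vertex, and *positive* if all its entries are positive. Stationarity forces $\mathbf p$ to be balanced. The balanced pmfs form the polytope studied by Borga and Penaguiao (2020).

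Let $v(\mathcal D_q,\mathbf p)$ and $v(\mathcal M_q,\mathbf p)$ be the infimum of $\operatorname{tr}\Sigma$ over the DGPs of the respective class with OP distribution $\mathbf p$.

**Theorem 2.2.** *Let $m\ge2$, and let $\mathbf p$ be positive and balanced. There are $c_1,c_2>0$, depending only on $m$ and $\mathbf p$, such that for all sufficiently large $q$,*
$$
\frac{c_1}{q}\le v(\mathcal M_q,\mathbf p)\le\frac{c_2}{q}
\qquad\text{and}\qquad
\frac{c_1}{q^3}\le v(\mathcal D_q,\mathbf p)\le\frac{c_2(\log q)^{14}}{q^3}.
$$

This follows by combining Theorems 3.1, 3.2, 4.1 and 4.4 below.

## 3. Lower Bounds for the Long-run Covariance Matrix

Both bounds rest on the fact that counts are integers. For a set $A$ of OPs, write $p_A=\sum_{\pi_i\in A}p_i$ and $\sigma_A^2=\sum_{\pi_i,\pi_j\in A}\sigma_{ij}$.

### 3.1. q-Dependent Processes

**Theorem 3.1.** *Let $(Y_t)$ be stationary, $r$-dependent and integer-valued, with mean $\mu$ and variance $V\in(0,\infty)$. Its long-run variance satisfies*
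$$
\sigma^2\ge\frac{\sin^2(\pi\mu)}{700\,V\,(r+1)^3}.
$$
*In particular, for every DGP in $\mathcal D_q$ and every set $A$ of OPs,*
$$
\sigma_A^2\ge\frac{p_A(1-p_A)}{71\,(q+m)^3}.
$$

The proof in Appendix B.1 is a quantitative version of the periodicity argument of Aizenman et al. (2001).

### 3.2. Nonlinear MA(q) Processes

Let $\{x\}$ denote the fractional part of $x$.

**Theorem 3.2.** *Let $Y_t=f(\varepsilon_{t+1},\dots,\varepsilon_{t+k})$ be integer-valued and square integrable with mean $\mu$, where $(\varepsilon_t)$ is i.i.d. Its long-run variance satisfies*
$$
\sigma^2\ge\frac{\{n\mu\}(1-\{n\mu\})}{n}\qquad\text{for all }n\ge2k-1.
$$
*In particular, for every DGP in $\mathcal M_q$ and every set $A$ with $p'=\min(p_A,1-p_A)>0$,*
$$
\sigma_A^2\ge\frac{3}{16\,(2q+2m+1/p')}.
$$

Appendix B.2 proves this by arranging the innovations on a cycle. This is a familiar device for block factors, cf. Trotter and Winkler (1998).

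## 4. Processes with Small Long-run Covariance

### 4.1. Nonlinear MA(q) Processes

**Theorem 4.1.** *Let $\mathbf p$ be positive and balanced. For all large $q$, some DGP in $\mathcal M_q$ has OP distribution $\mathbf p$ and $\operatorname{tr}\Sigma=O(1/q)$.*

The construction is in Appendix B.3. For the uniform distribution with $m=2$, a simpler one comes within a factor two of the lower bound.

**Example 4.2.** Let $m=2$ and $\mathbf p=\mathbf u$. Theorem 3.2 with $k=q+2$ and $n=2q+3$ gives $\sigma_{11}\ge1/(8q+12)$ on $\mathcal M_q$. For $q=0$, this is the i.i.d. value $1/12$.

Conversely, take independent $\varepsilon_t\sim N(0,1)$ and $\xi_t\sim U(0,1)$, and put
$$
S_t=\operatorname{sign}\Big(\sum_{l=0}^q(-1)^l\sin\tfrac{\pi(l+1)}{q+2}\,\varepsilon_{t-l}\Big),\qquad X_t=S_t+\xi_t .
$$
The Gaussian sum has lag-one correlation $-\cos\frac{\pi}{q+2}$, so $\mathbb P(S_0=S_1)=1/(q+2)$ by the arcsine formula. Moreover,
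$$
\operatorname{sign}(X_{t+1}-X_t)=\tfrac12(S_{t+1}-S_t)+\mathbb 1_{\{S_t=S_{t+1}\}}\operatorname{sign}(\xi_{t+1}-\xi_t).
$$
The first term telescopes. The second has mean zero, variance $1/(q+2)$, a non-positive covariance at lag one, and zero covariance at larger lags. Thus $\mathbf p=\mathbf u$ and $\sigma_{11}\le1/(4q+8)$.

### 4.2. q-Dependent Processes

The main step is to construct integers with prescribed non-integer means whose fluctuations almost cancel.

**Proposition 4.3.** *For every sufficiently large integer $K$, one can assign to each real sequence $(a_j)_{j\in\mathbb Z}$ the law of an integer-valued sequence $(N_j)_{j\in\mathbb Z}$ such that:*

*(a) $\mathbb EN_j=a_j$ and $|N_j-a_j|\le K$;*

*(b) $(N_j)$ is 1-dependent, and the law of $(N_{i+1},\dots,N_{i+n})$ depends only on the tuple $(a_{i+1},\dots,a_{i+n})$;*

*(c) $\operatorname{Var}(N_{i+1}+\dots+N_{i+n})\le K^2+2n(\log K)^{14}/K^2$ for all $i$ and $n$.*

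For $a_j\equiv1/2$, we obtain stationary 1-dependent integer sequences with mean $1/2$ and arbitrarily small long-run variance. For a function of two consecutive i.i.d. variables, that variance is at least $1/12$ by Theorem 3.2.

The idea of the proof in Appendix B.4 is as follows. Formally, $N_j=a_j+z_j-z_{j-1}+e_j$, where the $z_j$ are i.i.d. and widely spread, and $e_j$ is a rounding error. Any genuine rounding would have variance of order one. We round with a *signed* kernel whose second moment is tiny. This keeps 1-dependence exact, and the work lies in showing that all probabilities are positive once the $z_j$ are integrated out. Defining a process by factorizing cylinder weights and then proving their positivity is a strategy that goes back to Aaronson et al. (1989).

**Theorem 4.4.** *Let $\mathbf p$ be positive and balanced. For all large $q$, some DGP in $\mathcal D_q$ has OP distribution $\mathbf p$ and $\operatorname{tr}\Sigma=O\big(q^{-3}(\log q)^{14}\big)$.*

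In Appendix B.5, time is cut into blocks with lengths of order $q$. The pattern counts of the blocks are supplied by Proposition 4.3 with $K$ of order $q$. Each block then adds a variance of about $q^{-2}$, which explains the exponent three.

## 5. Applications

### 5.1. Power of Tests for Serial Dependence

Let $H$, $D$ and $C$ be the entropy, disequilibrium and complexity, and $D_0$ the normalizing constant, of Silbernagel and Weiß (2025, Section 4). The entropy test of Weiß (2022) and the two tests of Silbernagel and Weiß (2025, Section 5.1) use the statistics
$$
\tfrac{2n}{m!}\big(\log m!-H(\hat{\mathbf p})\big),\quad
\tfrac{n}{m!}\big(\log m!-H(\hat{\mathbf p})+4D(\hat{\mathbf p})\big),\quad
\tfrac{n}{m!}\big(\log m!-H(\hat{\mathbf p})+\tfrac4{D_0}C(\hat{\mathbf p})\big).
$$
By Section 4.2 of the latter paper, each statistic converges in law to $Q_m=\sum_{i=1}^{m!}\lambda_iG_i^2$ for a DGP in $\mathcal D_q$ with $\mathbf p=\mathbf u$. Here, the $\lambda_i$ are the eigenvalues of $\Sigma$, and the $G_i$ are i.i.d. standard normal. The tests reject above the $(1-\alpha)$-quantile of the limit for an i.i.d. DGP. Let $w(\mathcal D_q)$ and $w(\mathcal M_q)$ be the infimum of the limiting rejection probability over the respective class.

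**Corollary 5.1.** *Fix $m\ge2$ and $\alpha\in(0,1)$. There are $c_1,c_2>0$ such that, for each of the three tests and all large $q$,*
$$
e^{-c_2q}\le w(\mathcal M_q)\le e^{-c_1q}
\qquad\text{and}\qquad
e^{-c_2q^3}\le w(\mathcal D_q)\le e^{-c_1q^3/(\log q)^{14}} .
$$

So finite dependence can push the limiting power far below the level $\alpha$, but never to zero. See Appendix B.6 for the proof.

### 5.2. Least Estimation Uncertainty

For positive $\mathbf p\ne\mathbf u$, the entropy–complexity pair is asymptotically normal with covariance matrix $J\Sigma J^\top$, where $J$ depends only on $\mathbf p$. The asymptotic variance of $H(\hat{\mathbf p})$ is
$$
\sigma_H^2=\sum_{i,j}\log p_i\,\log p_j\,\sigma_{ij},
$$
see Silbernagel and Weiß (2025, Section 4.1). Therefore, the upper bounds of Theorem 2.2 carry over to the pair. The lower bounds carry over to the entropy in the following case.

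**Corollary 5.2.** *Let $\mathbf p$ be positive and balanced, and let its entries take exactly two values. Then Theorem 2.2 remains true with $\sigma_H^2$ in place of $\operatorname{tr}\Sigma$.*

This is also proved in Appendix B.6. It covers every positive $\mathbf p\ne\mathbf u$ for $m=2$. For $m=3$, it covers the positive non-uniform OP distributions of stationary Gaussian processes (Bandt and Shiha, 2007). Some restriction on $\mathbf p$ is needed.

**Example 5.3.** Let $m=3$ and $\mathbf p=\frac1{10}(2,1,1,1,1,4)^\top$, which is balanced. Apply the construction of Appendix B.5 with $d=1$ and $\mathbf p^{(1)}=\mathbf p$. By (A.1), $\Sigma$ is a multiple of $(\mathbf p-\mathbf e_1)(\mathbf p-\mathbf e_1)^\top$. Since $\sum_ip_i\log p_i=\log p_1$, we get $\sigma_H^2=0$. Thus the normal limit of the entropy can degenerate for a finitely dependent DGP with positive $\mathbf p\neq\mathbf u$.

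## 6. Conclusions

For a fixed positive and balanced OP distribution, dependence of range $q$ can reduce the trace of $\Sigma$ to order $q^{-1}$ for nonlinear moving averages, and no further. For general $q$-dependent processes, the optimal exponent is three.

We have not closed the logarithmic gap in Theorem 2.2. The power 14 is not optimized, and our construction needs very large $q$. The best constant in Example 4.2 is also open. Finally, our examples are nonlinear, and we do not know the least covariance for linear MA$(q)$ processes with a prescribed OP distribution.

## Appendix A. Circuits and Random Partitions

Every finite walk in the overlap graph is the OP-series of a sequence of distinct numbers, since the values can be inserted one at a time. The graph is strongly connected, as is seen by concatenating realizations of two vertices. For both facts, also see Borga and Penaguiao (2020). The *count vector* of a walk records how often each edge is used.

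The positive balanced pmfs form a relatively open subset of an affine space defined by rational equations. So any such $\mathbf p$ is interior, in that space, to a simplex whose vertices $\mathbf p^{(1)},\dots,\mathbf p^{(d)}$ are positive, rational and balanced. Choose an integer $M$ such that all entries of all $M\mathbf p^{(i)}$ are integers $\ge m$.

The edges $\pi_1$ and $\pi_{m!}$ are loops. By Euler's theorem, there is a closed walk $A_i$ of length $M-1$ that starts at the increasing vertex and has count vector $M\mathbf p^{(i)}-\mathbf e_1$. By moving loops, we arrange that $A_i$ contains $m-1$ consecutive copies of $\pi_1$ and $m-1$ consecutive copies of $\pi_{m!}$.

Suppose that $N_i\ge0$ and $(M-1)\sum_iN_i\le n$. The *filling* of length $n$ with multiplicities $N_1,\dots,N_d$ is the walk made of $N_i$ copies of $A_i$ for $i=1,\dots,d$, padded with copies of $\pi_1$. For any convex combination $\mathbf x=\sum_i\alpha_i\mathbf p^{(i)}$, its count vector equals
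$$
n\mathbf e_1+M\sum_iN_i(\mathbf p^{(i)}-\mathbf e_1)
=n\mathbf x+M\sum_i\Big(N_i-\frac{\alpha_in}{M}\Big)(\mathbf p^{(i)}-\mathbf e_1).\tag{A.1}
$$

Next, consider random partitions of $\mathbb Z$ into finite intervals, called *blocks*. We identify a partition with the set $\mathcal S$ of left endpoints. It is stationary or $r$-dependent if the indicator process of $\mathcal S$ is.

**Lemma A.1.** *Let $\mathcal S$ be stationary and $r$-dependent, with block lengths at most $\ell$. Given $\mathcal S$, let the blocks carry a 2-dependent sequence of marks, such that the joint law of the marks of consecutive blocks depends only on the lengths of those blocks. Let $\Xi_t$ record the length and mark of the block containing $t$, and the position of $t$ in it. Then $(\Xi_t)$ is stationary and $(r+4\ell)$-dependent.*

*Proof.* The marking commutes with shifts, which gives stationarity. Put $n=r+4\ell$. At least two blocks separate those meeting $(-\infty,0]$ from those meeting $(n,\infty)$. So $(\Xi_t)_{t\le0}$ and $(\Xi_t)_{t>n}$ are conditionally independent given $\mathcal S$. Their conditional laws are functions of $\mathcal S\cap(-\infty,\ell]$ and $\mathcal S\cap(n-\ell,\infty)$, respectively, and these two sets are independent. ∎

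**Lemma A.2.** *For each $\ell=2^j$, there is a stationary $O(\ell)$-dependent partition with all block lengths in $[\ell,2\ell]$.*

*Proof.* By Holroyd and Liggett (2016, Theorem 1), there is a stationary 2-dependent $\{1,2,3\}$-valued sequence in which neighbors almost surely differ.

For $\ell=1$, take singletons. Given the partition for $\ell$, mark its blocks with an independent copy of that sequence. Keep the left endpoint of a block only if its mark exceeds both neighboring marks. Consecutive kept points are two, three or four blocks apart, so the new lengths lie in $[2\ell,8\ell]$. Split each block longer than $4\ell$ at its midpoint, rounded down. All lengths now lie in $[2\ell,4\ell]$.

These operations have range $O(\ell)$. By Lemma A.1, the step increases the range of dependence by $O(\ell)$, and these increments form a geometric series. ∎

## Appendix B. Proofs

### B.1. Proof of Theorem 3.1

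Let $S=|\sin\pi\mu|$, which we may assume positive. Since $Y_0$ is an integer, $V\ge\{\mu\}(1-\{\mu\})\ge S/4$. Put
$$
b=\frac{V(r+1)^3}{3},\qquad \sigma_0^2=\frac{S^2}{700V(r+1)^3},
$$
and suppose that $\sigma^2\le\sigma_0^2$.

The autocovariances satisfy $|\gamma(k)|\le V$, and $1-\cos ku\le k^2(1-\cos u)$. Hence
$$
\sum_{|k|\le r}\gamma(k)e^{iku}\le\sigma_0^2+b\,|1-e^{iu}|^2 .
$$
By Parseval's identity, for summable weights $(w_t)$,
$$
\operatorname{Var}\sum_tw_tY_t\le\sigma_0^2\sum_tw_t^2+b\sum_t(w_t-w_{t-1})^2 .
$$

Let $\kappa=\sigma_0/(2\sqrt b)$, which lies in $(0,1)$ because $S\le4V$, and let $\lambda=(1-\kappa)/(1+\kappa)$. Choose $w_t=\lambda^{1-t}$ for $t\le0$, $w_t=1$ for $1\le t\le n$, and $w_t=\lambda^{t-n}$ for $t>n$. Then $W_n=\sum_tw_t(Y_t-\mu)$ satisfies
$$
\operatorname{Var}W_n\le\sigma_0^2\Big(n+\frac1{2\kappa}\Big)+2b\kappa=n\sigma_0^2+2\sigma_0\sqrt b .
$$

For $n\ge r$, the parts of $W_n$ with $t\le0$ and with $t>n$ are independent, and their laws do not depend on $n$. The middle part is an integer minus $n\mu$. Therefore $\mathbb Ee^{2\pi iW_n}=ze^{-2\pi in\mu}$ with $z$ independent of $n\ge r$. As $W_n$ is centered, $|z-e^{2\pi in\mu}|\le2\pi^2\operatorname{Var}W_n$. Comparing $n=r$ with $n=r+1$ yields
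$$
S\le\pi^2\big((2r+1)\sigma_0^2+4\sigma_0\sqrt b\big)\le\pi^2\Big(\frac4{700}+\frac4{\sqrt{2100}}\Big)S<S,
$$
a contradiction.

For the second claim, take $Y_t=\mathbb 1_{\{\Pi_t\in A\}}$ and $r=q+m-1$, and use $\sin\pi x\ge\pi x(1-x)$ on $[0,1]$. ∎

### B.2. Proof of Theorem 3.2

Let $S=\sum_{t=1}^nf(\varepsilon_{t+1},\dots,\varepsilon_{t+k})$ with indices read modulo $n$. Two windows at cyclic distance $j<k$ cover $k+j\le n$ distinct innovations, so their summands have the joint law of $(Y_0,Y_j)$. Windows at cyclic distance at least $k$ are disjoint. Hence $\mathbb ES=n\mu$ and $\operatorname{Var}S=n\sigma^2$. As $S$ is an integer, its variance is at least $\{n\mu\}(1-\{n\mu\})$.

For $Y_t=\mathbb 1_{\{\Pi_t\in A\}}$, we have $k=q+m$. Among any $\lceil1/p'\rceil$ consecutive values of $n$, one satisfies $|\{np_A\}-\frac12|\le p'/2\le\frac14$. Choosing it with $2k-1\le n\le2k+1/p'$ gives the second claim. ∎

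### B.3. Proof of Theorem 4.1

Take the simplex of Appendix A and a closed ball $\mathcal B$ around $\mathbf p$ inside it. For $\mathbf x\in\mathcal B$, let $\alpha_i(\mathbf x)$ be the barycentric coordinates. Let all $\xi_t,\xi'_t,\xi''_t$ be independent and uniform on $(0,1)$. As in Schleimer et al. (2003), let $\tau_t$ be the position of the largest of $\xi_{t-\ell},\dots,\xi_t$. The blocks are the maximal intervals on which $\tau_t$ is constant. Their lengths are at most $\ell+1$.

The number $J$ of blocks meeting a given interval of length $O(\ell)$ satisfies $\mathbb EJ^2=O(1)$, uniformly in $\ell\ge2$. To see this, cover the relevant windows by $O(1)$ adjacent pieces of length $\lfloor\ell/2\rfloor$, so that each window contains a piece. Reveal the sites of these pieces in decreasing order of $\xi$ until every piece has been hit. By then, every relevant $\tau_t$ has been revealed. The number of revealed sites has a uniformly geometric tail.

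For a block of length $n$ starting at $t$, take the filling with
$$
N_i=\max\big(0,\lfloor\alpha_i(\mathbf x)n/M-\xi_t'\rfloor\big).
$$
Realize it by a fixed sequence of $n+m-1$ distinct integers, and assign the first $n$ of them to the sites of the block. Let $X_s$ be the integer at site $s$ plus $\xi''_s$. After a shift of the innovations, this is a nonlinear MA process of order $O(\ell)$. Its OPs follow the filling except at the last $m-1$ sites of each block. By (A.1), each block has count vector $n\mathbf x+O(1)$.

Consequently, the OP distribution $\Phi(\mathbf x)$ satisfies $\|\Phi(\mathbf x)-\mathbf x\|=O(1/\ell)$, uniformly on $\mathcal B$. It is balanced, and it is continuous in $\mathbf x$ because the $\xi_t'$ have no atoms. For large $\ell$, the map $\mathbf x\mapsto\mathbf p+\mathbf x-\Phi(\mathbf x)$ thus sends $\mathcal B$ continuously into itself. Brouwer's theorem provides an $\mathbf x$ with $\Phi(\mathbf x)=\mathbf p$.

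For this $\mathbf x$, let $\mathbf E_t$ be the count vector minus $n\mathbf x$ if a block of length $n$ starts at $t$, and zero otherwise. The partial sums of $\mathbf E_t$ and of $\mathbf Z_t-\mathbf x$ differ by $O(\ell)$, so both have long-run covariance $\Sigma$. For a suitable integer $c_0$, the sums of $\mathbf E_t$ over consecutive intervals of length $c_0\ell$ are 1-dependent. Their second moments are $O(\mathbb EJ^2)=O(1)$. Hence $\operatorname{tr}\Sigma=O(1/\ell)$, and we choose $\ell$ proportional to $q$. ∎

### B.4. Proof of Proposition 4.3

All estimates hold for large $K$, uniformly in $n$ and $(a_j)$. Put
$$
L=\log K,\quad s=\lceil12L\rceil,\quad\tau=L^3,\quad\theta=\frac KL,\quad
\beta^2=\frac{\tau^4}{\tau^2+\theta^2}\le\frac{L^{14}}{K^2},\quad\eta=K^{-5}.
$$
We identify functions on $\mathbb T=\mathbb R/K\mathbb Z$ with $K$-periodic functions. Let $g_t$ be the $N(0,t)$ density, and let $f^\circ=\sum_{j\in\mathbb Z}f(\cdot+jK)$. A convolution of two periodic functions is taken over $\mathbb T$, and any other over $\mathbb R$.

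**Step 1: The signed model.** Let $B$ be the density of a sum of four independent $U(-\frac12,\frac12)$ variables, so that $\hat B(u)=(\sin(u/2)/(u/2))^4$. With $\delta_0$ the unit mass at zero, define
$$
R=(\delta_0-B)^{*s},\qquad\Lambda=\delta_0-R*R,\qquad\kappa=\Lambda*g_{\beta^2}.
$$
The signed measure $R$ is symmetric and supported on $[-2s,2s]$. It has total variation at most $2^s$, and $0\le\hat R\le1$. The atom cancels in $\Lambda$, which is therefore a $C^2$ function supported on $[-4s,4s]$. From $0\le\hat\Lambda\le2s\hat B$, we get $|\Lambda|\le2sB(0)\le2s$.

The transform $\hat\Lambda=1-(1-\hat B)^{2s}$ vanishes to fourth order on $2\pi\mathbb Z\setminus\{0\}$ and equals $1+O(u^{4s})$ at zero. These are the conditions of Strang and Fix (1973). Poisson summation gives, for every real $x$,
$$
\sum_{w\in\mathbb Z+x}(1,w,w^2)\,\kappa(w)=(1,0,\beta^2),\qquad\text{while}\qquad\sum_{w\in\mathbb Z+x}|\kappa(w)|\le2s(8s+1).\tag{B.1}
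$$

On $\mathbb T$, define
$$
\rho=(1-\eta)g^\circ_{\theta^2}+\frac\eta K,\qquad
k_0=(1-\eta)g^\circ_{\beta^2}+\frac\eta K,\qquad
k=\Lambda*k_0=(1-\eta)\kappa^\circ+\frac\eta K .
$$
Both $\rho$ and $k_0$ are probability densities with values in $[K^{-6},K]$. For $w_j\in I_j:=(\mathbb Z-a_j)\cap[-K/2,K/2)$, put
$$
P(w_1,\dots,w_n)=\int_{\mathbb T^{n+1}}\prod_{j=0}^n\rho(z_j)\prod_{j=1}^nk(w_j-z_j+z_{j-1})\,dz,\tag{B.2}
$$
and use the same formula on other index intervals. By (B.1), $\sum_{w\in I_j}k(w-x)=1$ for every $x$. Therefore
$$
\sum_{w_j\in I_j}P(w_1,\dots,w_n)=P(w_1,\dots,w_{j-1})\,P(w_{j+1},\dots,w_n),
$$
where the empty word has weight one. Once $P\ge0$ is known, Kolmogorov's theorem gives a 1-dependent sequence $(W_j)$ with these probabilities. Steps 2–4 prove that $P>0$.

**Step 2: Regular functions.** Let $\mathcal G_t$ be the set of functions $g_t*\nu$, where $\nu\ne0$ is a positive, locally finite, $K$-periodic measure. This set contains the positive constants, is closed under sums and translations, and decreases in $t$. The product formula for Gaussian densities shows that $\mathcal G_t\cdot\mathcal G_{t'}\subset\mathcal G_{tt'/(t+t')}$.

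Call $F$ *regular* if $F\in\mathcal G_{\tau^2}$ and $\max F\le K^7\min F$. The constant $1$ and all translates $\tilde\rho$ of $\rho$ are regular. If $F$ is regular, then $\tilde\rho F\in\mathcal G_{\tau^2-\beta^2}$ by the choice of $\beta$. Together with the bounds on $k_0$, this gives
$$
F\text{ regular}\quad\Longrightarrow\quad k_0*(\tilde\rho F)\text{ regular}.\tag{B.3}
$$

A regular $F=g_{\tau^2}*\nu$ extends to an entire function. With $r_0=L^{9/4}$, we claim that $F(x+z)/F(x)\to1$ as $K\to\infty$, uniformly over regular $F$, real $x$ and complex $|z|\le r_0$. Indeed, for real $|y|\le20\tau\sqrt L$,
$$
g_{\tau^2}(y+z)/g_{\tau^2}(y)=\exp\big(-(2yz+z^2)/(2\tau^2)\big)=1+O(L^{-1/4}).
$$
For larger $|y|$, we have $\operatorname{Re}\big((y+z)^2\big)\ge y^2/2$. So both $|g_{\tau^2}(y+z)|$ and $g_{\tau^2}(y)$ are at most $2K^{-50}g_{4\tau^2}(y)$. Since $g_{4\tau^2}*\nu\le\max F\le K^7F(x)$, the claim follows.

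A *weight* is a product of at most three regular functions, each raised to a power in $[-1,1]$. By the claim, a weight $\omega$ is analytic near $\{x+z:|z|\le r_0\}$, with $|\omega(x+z)/\omega(x)-1|\le1$ there. Cauchy's estimates give
$$
\frac{\omega(x-y)}{\omega(x)}=1+\sum_{j\ge1}c_j(x)y^j\quad(|y|<r_0),\qquad|c_j(x)|\le r_0^{-j}.\tag{B.4}
$$

**Step 3: Two estimates for $\Lambda$.** Let $\delta=K^{-15}$, and let $\|\cdot\|$ be the norm of the real space $L^2(\mathbb T)$. We show that for every weight $\omega$ and every $\varphi\in L^2(\mathbb T)$,
$$
|\Lambda*\omega-\omega|\le\delta\omega,\qquad\|\omega^{-1}\Lambda*(\omega\varphi)\|\le(1+\delta)\|\varphi\|.\tag{B.5}
$$
The second bound is a weighted estimate in the manner of Davies (1995).

The moments of $R*R$ of orders below $4s$ vanish. So by (B.4),
$$
|R*R*\omega|\le\omega\,4^s\sum_{j\ge4s}(4s/r_0)^j\le4^{-s}\omega\le\delta\omega,
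$$
which is the first bound.

For the second, put $R_\omega\varphi=\omega^{-1}R*(\omega\varphi)$ and $R_j(dy)=y^jR(dy)$. By (B.4),
$$
R_\omega\varphi-R*\varphi=\sum_{j\ge1}c_j\cdot(R_j*\varphi).
$$
On the strip $|\operatorname{Im}u|\le\frac14$, we have $|\hat B'(u)|\le e^{1/2}/\sqrt3<1$. For real $u$ and complex $|z|\le1/(4s)$, it follows that
$$
|\hat R(u+z)|\le\Big(1-\hat B(u)+\frac1{4s}\Big)^s\le e\hat R(u)+2^{-s},
$$
as one sees by separating the cases $1-\hat B(u)\ge\frac14$ and $1-\hat B(u)<\frac14$. Since $|\hat R_j|=|\hat R^{(j)}|$, Cauchy's estimates and Parseval's identity yield
$$
\|R_j*\varphi\|\le j!\,(4s)^j\big(e\|R*\varphi\|+2^{-s}\|\varphi\|\big).
$$
We use this for $j\le s$, where $j!(4s)^j\le(4s^2)^j$. For $j>s$, we use $\|R_j*\varphi\|\le(2s)^j2^s\|\varphi\|$. Because $s^2/r_0\to0$, summation gives
$$
\|R_\omega\varphi-R*\varphi\|\le b,\qquad\text{where}\quad a=\|R*\varphi\|,\quad b=\frac a{20}+2^{-s}\|\varphi\|.
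$$
In particular, $\|R_\omega\|\le1.1$. The same estimate holds for $R_{1/\omega}$, which is the adjoint of $R_\omega$.

Put $f=R_\omega\varphi$ and $h=R_{1/\omega}\varphi$. Then $\|f-h\|\le2b$, $\|f\|^2\le2a^2+2b^2$ and $\|h\|^2\ge a^2/2-b^2$. Hence
$$
\begin{aligned}
\|\varphi-R_\omega^2\varphi\|^2
&=\|\varphi\|^2+\|f-h\|^2-\|f\|^2-\|h\|^2+\|R_\omega f\|^2\\
&\le\|\varphi\|^2+5.42\,b^2-0.08\,a^2\\
&\le(1+11\cdot4^{-s})\|\varphi\|^2 .
\end{aligned}
$$
As $4^{-s}\le K^{-16}$, this proves (B.5).

**Step 4: Positivity.** Fix $w_1,\dots,w_n$. Put $\rho_j=\rho(\cdot+w_1+\dots+w_j)$ and $T_jF=k_0*(\rho_jF)$ for $0\le j\le n$. Define
$$
u_0=U_0=V_{n+1}=1,\qquad u_{j+1}=T_j(\Lambda*u_j),\qquad U_{j+1}=T_jU_j,\qquad V_j=\rho_j\cdot(k_0*V_{j+1}).
$$
Substituting $z_j=x_j+w_1+\dots+w_j$ in (B.2), and using the symmetry of $k$, we obtain
$$
P(w_1,\dots,w_n)=\int_{\mathbb T}u_{n+1}.
$$

We compare the signed functions $u_j$ with the positive functions $U_j$. By (B.3), each $U_j$ is regular. So is each $k_0*V_j$, because $k_0*V_j=T_j(k_0*V_{j+1})$. Therefore $U_j$, $V_j$ and $(U_j/V_j)^{1/2}$ are weights.

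Since $V_j=T_j^*V_{j+1}$, the number $Z=\int U_jV_j>0$ does not depend on $j$. Let $\mu_j$ be the probability measure with density $U_jV_j/Z$, and let $\|\cdot\|_j$ be the norm of $L^2(\mu_j)$. The Markov kernel
$$
\mathsf P_j(x,dx')=\frac{k_0(x-x')\rho_j(x')U_j(x')}{U_{j+1}(x)}\,dx'
$$
satisfies $\mu_{j+1}\mathsf P_j=\mu_j$. Moreover, $Z\ge(\min U_{j+1})\int V_{j+1}$ and $k_0*V_{j+1}\le K\int V_{j+1}$, so
$$
\frac{\mathsf P_j(x,dx')}{\mu_j(dx')}=\frac{k_0(x-x')\,Z}{U_{j+1}(x)\,(k_0*V_{j+1})(x')}\ge K^{-14}=:\gamma .
$$
Thus $\mathsf P_j=\gamma\mu_j+(1-\gamma)\mathsf P_j'$, where $\mathsf P_j'$ is a Markov kernel with $\mu_{j+1}\mathsf P_j'=\mu_j$. By Jensen's inequality,
$$
\|\mathsf P_j\psi-\mu_j(\psi)\|_{j+1}\le(1-\gamma)\,\|\psi-\mu_j(\psi)\|_j .\tag{B.6}
$$

Put
$$
\varphi_j=\frac{u_j}{U_j},\qquad\psi_j=\frac{\Lambda*u_j}{U_j},\qquad E_j=\mu_j(\varphi_j),\qquad\Delta_j=\|\varphi_j-E_j\|_j ,
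$$
so that $\varphi_{j+1}=\mathsf P_j\psi_j$. We show by induction that $E_j>0$ and $\Delta_j\le E_j$. This holds for $j=0$, where $E_0=1$ and $\Delta_0=0$.

Assume it for some $j\le n$. The symmetry of $\Lambda$ and the first part of (B.5), applied to $V_j$, give
$$
E_{j+1}=\mu_j(\psi_j)=\frac1Z\int(\Lambda*V_j)\,u_j\ge E_j-\delta\,\mu_j(|\varphi_j|)\ge(1-2\delta)E_j>0.
$$
Next, write $u_j=E_jU_j+U_j(\varphi_j-E_j)$. To the first summand, apply the first part of (B.5) with $\omega=U_j$. To the second, apply the second part with $\omega=(U_j/V_j)^{1/2}$ and $\varphi=(U_jV_j)^{1/2}(\varphi_j-E_j)$. This yields
$$
\|\psi_j-E_j\|_j\le\delta E_j+(1+\delta)\Delta_j\le(1+2\delta)E_j .
$$
The mean is the closest constant in $L^2$, and $\gamma\ge4\delta$. So (B.6) gives
$$
\Delta_{j+1}\le(1-\gamma)(1+2\delta)E_j\le(1-2\delta)E_j\le E_{j+1}.
$$
This completes the induction, and $P(w_1,\dots,w_n)=ZE_{n+1}>0$.

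**Step 5: Moments.** For $i=1,2$, let $M_{j,i}(x)=\sum_{w\in I_j}w^ik(w-x)$. By (B.1), $M_{j,i}(x)=O(K^iL^2)$ for all $x$. For $|x|\le K/4$, the periodization in $k$ involves only values of $\kappa$ at distance at least $K/4$ from zero. Their contribution is smaller than any negative power of $K$. Hence, again by (B.1),
$$
M_{j,1}(x)=x+O(\eta K),\qquad M_{j,2}(x)=x^2+\beta^2+O(\eta K^2)\qquad(|x|\le K/4).
$$

Let the $z_j$ be i.i.d. with density $\rho$ on $[-K/2,K/2)$. They have mean zero and a variance $v_0\le K^2/4$. Also, $\mathbb P(|z_j|>K/8)\le\eta+2e^{-L^2/128}=O(\eta)$. Inserting the above expansions into (B.2), we find
$$
\begin{aligned}
\mathbb EW_j&=\mathbb EM_{j,1}(z_j-z_{j-1})=O(K^{-4}L^2),\\
\mathbb EW_j^2&=\mathbb EM_{j,2}(z_j-z_{j-1})=2v_0+\beta^2+O(K^{-3}L^2),\\
\mathbb EW_jW_{j+1}&=\mathbb E\big[M_{j,1}(z_j-z_{j-1})M_{j+1,1}(z_{j+1}-z_j)\big]=-v_0+O(K^{-3}L^4).
\end{aligned}
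$$
By 1-dependence,
$$
\operatorname{Var}(W_{i+1}+\dots+W_{i+n})=2v_0+n\beta^2+O(nK^{-3}L^4).
$$

Finally, let $\zeta_j$ equal $-\operatorname{sign}(\mathbb EW_j)$ with probability $|\mathbb EW_j|$ and zero otherwise, independently of everything else. Then $N_j=a_j+W_j+\zeta_j$ is an integer and satisfies (a) and (b). The $\zeta_j$ add $O(nK^{-4}L^2)$ to the variance, so (c) holds as well. ∎

### B.5. Proof of Theorem 4.4

Write $\mathbf p=\sum_{i=1}^d\alpha_i\mathbf p^{(i)}$ as a convex combination of positive rational balanced pmfs, with all $\alpha_i>0$. Take $M$ and the walks $A_i$ from Appendix A. For a large power of two $\ell$, take the partition of Lemma A.2, with block lengths $\ell_j\in[\ell,2\ell]$. Put
$$
K=\lfloor c\ell\rfloor,\qquad c=\min\Big(\frac{\min_i\alpha_i}{2M},\ \frac1{dM^2}\Big).
$$

**Step 1: The OP-series.** Given the partition, draw independent sequences $(N_{j,i})_j$, $i=1,\dots,d$, from Proposition 4.3 with means $\alpha_i\ell_j/M$. The choice of $c$ ensures $N_{j,i}\ge1$ and $(M-1)\sum_iN_{j,i}\le\ell_j$. Place the corresponding filling on block $j$. The fillings are closed walks at a common vertex, so they join into a bi-infinite walk $(\Pi_t)$. It is stationary and $O(\ell)$-dependent by Lemma A.1.

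The interval $[1,n]$ consists of at most $n/\ell$ complete blocks and $O(\ell)$ further sites. Conditioning on the partition, and using (A.1) with parts (a) and (c) of Proposition 4.3, we get
$$
\mathbb E\Big\|\sum_{t=1}^n(\mathbf Z_t-\mathbf p)\Big\|^2=O(\ell^2)+O\big(n\,\ell^{-3}(\log\ell)^{14}\big).
$$
Letting $n\to\infty$ shows that $\mathbb E\mathbf Z_0=\mathbf p$ and $\operatorname{tr}\Sigma=O(\ell^{-3}(\log\ell)^{14})$.

**Step 2: The real-valued process.** For $0<|s-t|<m$, write $s\prec t$ if a pattern $\Pi_u$ whose window contains both sites ranks $s$ below $t$. Consecutive patterns agree on their overlap, so the choice of $u$ does not matter. Every finite part of the walk is realized by real numbers, so $\prec$ has no cycles. Let $h_t$ be the maximal length of a chain $s_0\prec s_1\prec\dots\prec t$.

We claim that such chains stay close to $t$. Each block contains $m-1$ consecutive decreasing patterns, whose windows cover an interval $[a,a+2m-3]$. Suppose that a chain crosses this interval from left to right. After starting to the left of $a$, its first step to a site $\ge a+m-1$ has length at most $m-1$. That step goes to the right and has both ends in the interval, which contradicts the decreasing order. Likewise, the increasing patterns in each block cannot be crossed from right to left.

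Hence $h_t$ is finite and is a fixed function of the $\Pi_u$ with $|u-t|=O(\ell)$. Put $X_t=h_t+\xi_t$, where the $\xi_t\sim U(0,1)$ are i.i.d. and independent of the walk. If $s\prec t$, then $h_t\ge h_s+1$, so $X_s<X_t$. Thus $(X_t)$ is a DGP with OP-series $(\Pi_t)$, and it is $c_0\ell$-dependent for a constant $c_0$. Taking the largest power of two with $c_0\ell\le q$ finishes the proof. ∎

### B.6. Proof of Corollaries 5.1 and 5.2

If $\mathbf p\neq\mathbf u$, then $H(\mathbf p)<\log m!$. As $D$ and $C$ are non-negative, the three statistics diverge in probability, and the limiting power is one.

If $\mathbf p=\mathbf u$, then $\operatorname{tr}\Sigma>0$ by Theorem 3.1, so $Q_m$ has a continuous law. The limiting power is $\mathbb P(Q_m>x_\alpha)$, where $x_\alpha>0$ is the critical value. Taking $\lambda_1$ to be the largest eigenvalue, we have
$$
\frac{\operatorname{tr}\Sigma}{m!}\,G_1^2\le Q_m\le\operatorname{tr}\Sigma\,\sum_{i=1}^{m!}G_i^2 .
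$$
Corollary 5.1 now follows from Theorem 2.2 and the Gaussian tail bounds.

For Corollary 5.2, let $\mathbf p$ equal $a$ on a set $A$ and $b\ne a$ on its complement. The rows of $\Sigma$ sum to zero, so $\sigma_H^2=\log^2(a/b)\,\sigma_A^2$. The lower bounds follow from Theorems 3.1 and 3.2. The upper bounds follow from Theorems 4.1 and 4.4, because $\sigma_A^2\le m!\operatorname{tr}\Sigma$. ∎
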